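# The Order of the Random-Fit Blocking Exponent on a Heavily Loaded Elastic Optical Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Jukan gave an exact Markov model of blocking in elastic optical networks, together with approximations that count spectrum patterns. We determine how blocking in the exact model decays with capacity. The setting is one link under random-fit allocation, with Poisson arrivals, exponential holding times of a common mean, and any fixed mix of demands $d_1<\dots<d_K$. Let the offered traffic fill a fraction $1-\varepsilon$ of the $C$ slices. For small fixed $\varepsilon$ and large $C$, we prove matching lower and upper bounds showing that the blocking probability is $\exp(-\Theta(\varepsilon^{\kappa}C))$, where $\kappa=\max_k(2d_k-d_{k-1})$ and $d_0=0$. In the same regime, extra traffic can help: on a link carrying a single demand of at least five slices, adding a suitable second class lowers blocking by a factor exponential in $C$. Finally, for every demand set with $d_K\ge2$, treating patterns as equiprobable gives the wrong power of $\varepsilon$, even when the exact distribution of the connection counts is supplied.

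## I. Introduction

A connection in an elastic optical network (EON) receives a run of adjacent spectrum slices whose length depends on its bit rate [1]. As connections come and go, the free spectrum breaks into short gaps, and a request can be lost on a link that has many free slices in total. Without the contiguity constraint, the price of high utilization is classical: a large link of $C$ slices offered a load of $(1-\varepsilon)C$ slices has blocking probability (BP) $\exp(-\Theta(\varepsilon^2C))$. We ask what replaces $\varepsilon^2$ when contiguity is enforced and spectrum is assigned by random fit (RF).

Singh and Jukan [2] describe this system by an exact Markov chain. The chain has exponentially many states and is in general not reversible. They therefore approximate it by a chain on the number of occupied slices, taking patterns of equal occupancy to be equally likely. Counting patterns suggests that the answer is $\varepsilon^{D}$, where $D$ is the largest demand. We prove that it is $\varepsilon^\kappa$, where $\kappa$ lies between $D+1$ and $2D$ and depends on the spacing of the demands.

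Section II reviews earlier work. Section III states the results for the exact model, and Section IV their consequence for reduced models. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Related Work and Our Contribution

Exact chains for small links and networks appear in [2]–[4]. Kaufman's recursion [5] scales to large links but ignores contiguity. The equiprobable exact states (EES) and slice occupancy correlation (SOC) approximations of [2] account for contiguity, and were assessed numerically. Erreygers *et al.* [6] compute bounds through imprecise Markov chains, for two demands on an aligned grid.

The same traffic model is studied in dynamic storage allocation [7], [8], where the line is infinite and the objective is wasted space. Ernst, Stolyar and Wang [9] prove that first fit is asymptotically optimal there for sizes 1 and 2. The closest work on random placement is by Stolyar and Zhong [10] and Stolyar [11], for many small servers with packing constraints. They obtain product-form fluid equilibria from an entropy function, and [11] proves local stability of a loss-free equilibrium. These results do not give a decay rate of blocking.

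To our knowledge, the order of that rate was not known for RF with any demand larger than one slice. We determine it for every demand set, and use the proof to show that extra load can increase it. It is known that the BP of a class in a multirate link need not be monotone in the loads [12]. In that product-form model, however, the decay rate below capacity is $\sup_{t\ge0}\{t-\sum_k(\lambda_k/C)(e^{td_k}-1)\}$, which extra load can only reduce.

Several tools are borrowed. Our reference measure is the equilibrium of the lattice parking model [13], which fixes the arrival rate per position where RF fixes the total rate. Appendix A adapts the entropy production method [14], [15]. Appendix B uses Crooks' time-reversal identity [16]. Appendix C differentiates an $L^p$ norm of a density, as in the theory of hypercontractivity [17].

## III. Exact Blocking Analysis

### A. Link Model

We use the single-link RF model of [2] with unit service rates, as in its experiments.

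- Class $k\in\{1,\dots,K\}$ requests arrive as independent Poisson processes of rates $\lambda_k$. They demand $d_k$ adjacent slices, where $1\le d_1<\dots<d_K=D$.
- A request takes one of its feasible positions uniformly at random, and is lost if there is none.
- Holding times are independent and exponential with mean 1.
- The offered load is $\sum_k\lambda_kd_k=(1-\varepsilon)C$.

A *fixed mix* means $\lambda_k=(1-\varepsilon)w_kC$ for constants $w_k>0$ with $\sum_kw_kd_k=1$. A *gap* is a maximal run of free slices. The *slack* of a connection is the total length of the gaps that it borders.

**Table I. Notation**

| Notation | Description |
|---|---|
| $\delta_k$, $\delta$ | $d_k-d_{k-1}$ with $d_0=0$, and $\max_k\delta_k$ |
| $\kappa$ | $\max_k(d_k+\delta_k)$ |
| $n_k(s)$ | Number of class $k$ connections in state $s$ |
| $A_k(s)$ | Number of feasible positions for class $k$ |
| $G_k(s)$ | Number of gaps of length at least $d_k$ |
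| $S_k(s)$ | Number of class $k$ connections with slack 0 |
| $R_k(s)$, $k\ge2$ | Number of class $k-1$ connections with slack exactly $\delta_k$ |
| $\pi$ | Stationary distribution of the exact chain |

The overall blocking probability is $BP=\sum_k\lambda_k\pi(A_k=0)/\sum_k\lambda_k$. Since $A_k\ge A_K$, for a fixed mix it is within a constant factor of $\pi(A_K=0)$.

### B. The Blocking Exponent

**Theorem 1.** *For every demand set and fixed mix there are $c,c',\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and all $C\ge C_0(\varepsilon)$,*
$$\exp(-c'\varepsilon^\kappa C)\le BP\le\exp(-c\,\varepsilon^\kappa C).$$

Appendices B and C prove the two bounds. The following picture is only a heuristic, but it explains $\kappa$. A typical state has about $C\varepsilon^{d_k}$ gaps that fit class $k$. Classes $k,\dots,K$ consume and return such gaps at rates of order $C$, which nearly cancel. The stock is replenished at a rate of order $C\varepsilon^{\delta_k}$, by departures next to $\delta_k$ free slices. A random walk with these rates exhausts the stock with probability $\exp(-\Theta(C\varepsilon^{d_k+\delta_k}))$, and the most vulnerable class determines $BP$.

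The difficulty is that the number of such departure opportunities is itself random, and must be controlled at exponentially small probabilities.

### C. Extra Traffic Can Reduce Blocking

**Theorem 2.** *Let $d\ge5$ and $d'=\lceil(2d+2)/3\rceil$, so that $d'<d$. Let $BP$ refer to a link offered only demands of $d$ slices, at rate $(1-2\varepsilon)C/d$. Keep the link and this traffic, and add demands of $d'$ slices at rate $\varepsilon C/d'$. Let $BP^+$ be the larger of the two resulting class blocking probabilities. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and all $C\ge C_0(\varepsilon)$,*
$$BP^+\le \exp(-c\,\varepsilon^{2d'}C)\,BP .$$

The added class uses half of the spare spectrum, yet both classes are blocked exponentially less often than the original class was. The proof is in Appendix C.

## IV. Limits of the Reduced State Model

The reduced chain of [2] tracks the occupancy $x$. It moves up by $d_k$ at rate $\lambda_kp_k(x)$. It moves down by $d_k$ at a rate equal to the average of $n_k$ over the vectors $\mathbf n$ of occupancy $x$. Class $k$ blocking is estimated by the stationary mean of $1-p_k(x)$. In EES, $p_k(x)$ is the fraction of patterns of occupancy $x$ that admit class $k$. In SOC it lies between this fraction and 1.

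One might hope to improve accuracy by keeping more state. We therefore also consider the *ideal macrostate* estimate. It draws $\mathbf n$ from its exact distribution under $\pi$, and assumes only that patterns with the same $\mathbf n$ are equiprobable.

**Theorem 3.** *Take any fixed mix with $D\ge2$, and let $BP^{App}$ be the EES, SOC or ideal macrostate estimate. There is $c>0$ such that, for small fixed $\varepsilon$ and all large $C$,*
$$BP^{App}\le\exp(-c\,\varepsilon^DC),\qquad \frac{\log BP^{App}}{\log BP}\ge c\,\varepsilon^{-(\kappa-D)} .$$

The proof is in Appendix D. Since $\kappa>D$, all three estimates overstate the decay rate by a factor that is unbounded as $\varepsilon\to0$.

## V. Numerical Examples

Table II evaluates $\kappa$. Its first three demand sets are those used in the experiments of [2].

**Table II. Powers of $\varepsilon$ in the decay rate**

| Demands | Pattern counting ($D$) | Exact RF ($\kappa$) |
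|---|---|---|
| $\{3,4\}$ | 4 | 6 |
| $\{3,4,6\}$ | 6 | 8 |
| $\{4,6,10\}$ | 10 | 14 |
| $\{4,6,8,10\}$ | 10 | 12 |
| $\{1,2,\dots,10\}$ | 10 | 11 |
| $\{10\}$ | 10 | 20 |

For $\{3,4\}$ the smaller demand determines $\kappa$. For a given $D$, homogeneous traffic is the worst case. By comparison, giving each class its own aligned band, in proportion to its load, produces $K$ Erlang systems and restores the power 2.

For $C=200$, demands $\{4,6,10\}$ and offered load 8, [2] reports a simulated RF blocking of $8.4\times10^{-5}$ against an EES value of $5.6\times10^{-6}$, and suggests numerical and sampling errors as causes. Theorem 3 shows that underestimation also arises in exact arithmetic. That experiment is far from heavy load, so our theorems do not predict the size of its error. We ran no new simulations.

## VI. Conclusions

On a single RF link with a fixed mix and a common mean holding time, the decay rate of blocking has order $\varepsilon^\kappa$ as $\varepsilon\to0$. Equiprobable patterns miss this order whenever $D\ge2$, and suitable extra traffic can improve it. Our results take $C\to\infty$ before $\varepsilon\to0$, and give no useful numerical value of $C_0(\varepsilon)$. The leading constant, the joint limit, first fit and multi-hop routes are not treated.

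## Appendix A: Typical Spectrum Patterns

The appendices cover two scenarios: a fixed mix, and the two-class link of Theorem 2. Throughout, $\varepsilon$ is small and fixed, and $C\to\infty$. Constants $c$ and those implied by $O,\lesssim,\asymp$ do not depend on $\varepsilon$ or $C$. The terms $O_\varepsilon(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$.

An *edge* $e=(s^-,s^+)$ of class $k=k(e)$ joins two states that differ by one class $k$ connection, present in $s^+$. Write $\nabla f=f(s^+)-f(s^-)$. A probability measure $m$ on states has flows
$$J_+(e)=m(s^-)\lambda_k/A_k(s^-),\qquad J_-(e)=m(s^+).$$
The total jump rate from any state is at most $2C$.

Read a state as a word, with letter 0 for a free slice and letter $k$ for a class $k$ connection. Let $X_r(s)$ count the connections that have at least $r$ zeros among the $2D$ preceding and $2D$ following letters. For $r\le2D$, it includes every connection with slack at least $r$.

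Let $(p_0,\dots,p_K)$ be the probability vector proportional to $(\varepsilon C,\lambda_1,\dots,\lambda_K)$. Let $\nu$ be the probability measure on states proportional to the product of the letter probabilities. Then
$$\nu(s^+)/\nu(s^-)=z_k:=p_kp_0^{-d_k}\asymp\lambda_k/(C\varepsilon^{d_k}).$$

**Lemma 1.** *Fix a set of words of length $\ell$, and let $\alpha$ be its probability under independent letters. Let $X$ count their occurrences in $s$, up to a bounded error. For fixed $y\ge0$ and large $C$,*
$$\nu\big(X\notin[\alpha C/(2D),\,2\alpha C]\big)\le e^{-c\alpha C},\qquad \log\mathbb E_\nu e^{yX}\lesssim\alpha Ce^{\ell y}.$$
*For fixed $\eta>0$, the probability $\nu(|\mathbf n-\boldsymbol\lambda|>\eta C)$ is exponentially small in $C$.*

*Proof.* The measure $\nu$ arises from independent letters by conditioning on some initial segment filling exactly $C$ slices. This event has probability at least $p_0^D$, and the segment has between $C/D$ and $C$ letters. Before conditioning, occurrences that start in one residue class modulo $\ell$ are independent. Chernoff's and Hölder's inequalities give the two displayed bounds. The last claim follows from Chernoff's inequality, since a letter fills $C/(\varepsilon C+\sum_k\lambda_k)$ slices on average. ∎

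For the counts $A_k,G_k,S_k,R_k,X_r$, the orders of $\alpha C$ are respectively
$$C\varepsilon^{d_k},\quad C\varepsilon^{d_k},\quad\lambda_k,\quad\lambda_{k-1}\varepsilon^{\delta_k},\quad C\varepsilon^r.$$

Write $H$ for relative entropy. We use the standard inequality
$$\mathbb E_mY\le H(m|\nu)+\log\mathbb E_\nu e^Y.\tag{1}$$
It implies that if $H(m|\nu)=o(C)$, then events exponentially unlikely under $\nu$ have $m$-probability $o(1)$.

The next two lemmas concern sequences $m=m_C$ such that
$$\mathbb E_m(n_k-\lambda_k)^+=o(C)\quad\text{for all }k.\tag{2}$$

**Lemma 2.** *Assume (2). Assume also that, for every sequence of edge sets $\mathcal F$, $J_+(\mathcal F)=o(C)$ if and only if $J_-(\mathcal F)=o(C)$. Then $m(A_K\le a)\to0$ whenever $a=o(C)$.*

*Proof.* Cut the link into windows of $\ell=\lceil8D/\varepsilon\rceil$ slices. A *move* removes a connection that lies wholly in a window and reinserts it in that window. It raises $A_K$ by at most $2D$.

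For $0\le j\le\ell$, let $E_j$ consist of the pairs $(s,B)$ such that $A_K(s)\le a+2D(\ell-j)$ and at most $j$ moves in window $B$ create $D$ consecutive free slices in $B$. Give $(s,B)$ weight $m(s)$. We show by induction that $E_j$ has weight $o(C)$. The weight of $E_0$ is at most $a+2D\ell$.

For each $(s,B)\in E_{j+1}\setminus E_j$, choose a first move $s\to s^\circ\to s'$ with $(s',B)\in E_j$. Collect the edges $(s^\circ,s)$ in $\mathcal F$ and the edges $(s^\circ,s')$ in $\mathcal F'$. Then $J_-(\mathcal F')$ is at most $\ell$ times the weight of $E_j$, so $J_+(\mathcal F')=o(C)$. Uniform placement gives $J_+(\mathcal F)\le\ell J_+(\mathcal F')$. Hence $J_-(\mathcal F)$, which is the weight of $E_{j+1}\setminus E_j$, is $o(C)$.

By (2), with probability tending to one at least $\varepsilon C/2$ slices are free. In that case at least $\varepsilon C/(4\ell)$ windows contain $D$ or more free slices. In each of them, at most $\ell$ moves to the left make the free slices consecutive. So $E_\ell$ has weight at least $(m(A_K\le a)-o(1))\,\varepsilon C/(4\ell)$. ∎

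**Lemma 3.** *If (2) holds and $\sum_e|J_+-J_-|=o(C)$, then $H(m|\nu)=o(C)$.*

*Proof.* For $\zeta\in(0,\infty)^K$, let $\nu_\zeta(s)\propto\prod_k\zeta_k^{n_k}$. We first show that, for each $\eta>0$ and each compact set of vectors $\zeta$, there is $M$ such that
$$H(m'|\nu_\zeta)\le\eta C+M\sum_e|\zeta_{k(e)}m'(s^-)-m'(s^+)|\tag{3}$$
for all large $C$ and all probability measures $m'$.

Let $\omega_i$ be the class of the connection that starts at slice $i$, or 0 if there is none. The normalizing constants of $\nu_\zeta$ on $r$ slices satisfy $\Xi_r=\Xi_{r-1}+\sum_k\zeta_k\Xi_{r-d_k}$. If no earlier connection covers $i$ and $r$ slices are available from $i$ onward, then $\omega_i=k$ has conditional probability $\zeta_k\Xi_{r-d_k}/\Xi_r$. The nonzero conditional probabilities are bounded below. By the Perron–Frobenius theorem they converge as $r\to\infty$, uniformly on the compact set.

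Obtain $m^i$ from $m'$ by redrawing the connections wholly inside $[i,i+\ell)$ from $\nu_\zeta$, given all other connections. This preserves the law of $\omega_{<i}$. For large $\ell$ and $i\le C-\ell$, the conditional laws of $\omega_i$ given $\omega_{<i}$ under $m^i$ and $\nu_\zeta$ are uniformly as close as we wish.

The block has boundedly many fillings, and edges connect them through the empty filling. So $\|m'-m^i\|_1$ is at most a constant times the part of the sum in (3) over edges inside the block. The chain rule for $H$ and the bound $H(P|Q)\le\|P-Q\|_1/\min_{Q>0}Q$ now give (3).

Lemma 2 applies to $m$, so $\limsup_Cm(A_K<\eta C)\to0$ as $\eta\to0$. Summing $J_+-J_-$ over class $k$ gives $\mathbb E_mn_k=\lambda_k+o(C)$. With (2), this yields $\mathbb E_m|\mathbf n-\boldsymbol\lambda|=o(C)$.

Partition the states into cells by placing $(A_1,\dots,A_K)$ in a grid of side $\sqrt C$. An edge changes each $A_k$ by at most $2D$, so for some shift of the grid the total flow between cells is $O(\sqrt C)$. Let $m_b$ be $m$ conditioned on cell $b$.

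Call $b$ good if it contains a state with $A_K\ge\eta C$, and put $\zeta^b_k=\lambda_k/A_k$ at that state. These vectors lie in a compact set, and $\lambda_k/A_k=(1+o(1))\zeta^b_k$ throughout the cell. Averaging (3), with an arbitrarily small first term, gives
$$\sum_{b\text{ good}}m(b)H(m_b|\nu_{\zeta^b})=o(C).$$
The function $\log(\nu_{\zeta^b}/\nu)$ is affine in $\mathbf n$ with bounded slopes, and its $\nu$-mean is nonpositive. Both $m$ and $\nu$ have $\mathbb E|\mathbf n-\boldsymbol\lambda|=o(C)$. So the last display also holds with $\nu$ in place of $\nu_{\zeta^b}$. Every other cell has $H(m_b|\nu)=O_\varepsilon(C)$. Use convexity of $H$ and let $\eta\to0$. ∎

**Lemma 4.** *Let $m$ be the law of the chain at a uniformly random time in $[0,C]$. Then $H(m|\nu)=o(C)$, uniformly over the initial law. In particular, $H(\pi|\nu)=o(C)$.*

*Proof.* Comparison with an infinite-server queue gives $\mathbb E_m(n_k-\lambda_k)^+\le\sqrt C+1$.

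The quantity $\sigma=\sum_e(J_+-J_-)\log(J_+/J_-)$ is convex in the measure. For the law at time $t>0$, it equals the time derivative of the Shannon entropy plus $\sum_e(J_+-J_-)\log(\lambda_{k(e)}/A_{k(e)}(s^-))$. Over $[0,C]$, the Shannon entropy and each $\mathbb En_k$ change by $O(C)$. Averaging over time and using $A_k(s^-)\le A_k(s^+)+2D$ gives
$$\sigma(m)\le O(\log C)+\sum_k\mathbb E_m\Big[(n_k-\lambda_k)^+\log C+C\log\Big(1+\frac{2D}{\max(A_k,1)}\Big)\Big].\tag{4}$$
Thus $\sigma=O(C)$. Since $J_\pm(\mathcal F)\le MJ_\mp(\mathcal F)+\sigma/\log M$ for every $M>1$, Lemma 2 applies. So $A_k\to\infty$ in probability, and (4) improves to $\sigma=o(C)$. Cauchy–Schwarz gives $\sum_e|J_+-J_-|\le\sqrt{2C\sigma}=o(C)$, and Lemma 3 applies. The sequence of initial laws was arbitrary, which gives uniformity. ∎

## Appendix B: Derivation of the Lower Bound

Take a fixed mix, and choose $k$ with $d_k+\delta_k=\kappa$. Then $D<\kappa\le2d_k$. Put
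$$g=C\varepsilon^{d_k},\qquad T=\tau\varepsilon^{d_{k-1}},\qquad v=\Lambda C\varepsilon^{\delta_k},$$
so that $vT=\Lambda\tau g$. We choose $\tau\le1$ small, then $\Lambda$ large, and then $\varepsilon$ small, with $v\le C$. Until Step 4, implied constants do not depend on $\tau$ or $\Lambda$.

Let $\mathbb P'$ be the law of the chain started from $\pi$, with $\lambda_k$ raised to $\lambda_k+v$. Write $\lambda'_j$ for its arrival rates. Let $\mathcal E$ be the event that $A_K>C\varepsilon^\kappa$ throughout $[0,T]$. We show that $\mathbb P'(\mathcal E)\to0$, by deriving a contradiction on $\mathcal E$. In Steps 1–3, we omit additive errors that are $o(C)$ in probability from the pathwise estimates.

### Step 1: An almost conserved quantity

Let $\varphi(l)=\lfloor(l+d_k)/(2d_k)\rfloor$, and let $\Gamma$ be the sum of $\varphi$ over the gap lengths. Then $G_k\le\Gamma\le A_k\le2D\Gamma$, and $\varphi(l)+\varphi(l')\le\varphi(l+l'+d_k)$. Let $N=n_k+\dots+n_K$. Put $X=X_{\delta_k}$ if $k>1$, and $X=X_{d_1+1}$ if $k=1$.

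A jump has *type a* if it is the departure of a connection counted by $X$. It has *type b* if it is an arrival after which the new connection borders a gap of length at least $d_k$. At every jump,
$$\Delta(\Gamma+N)\le\mathbf 1_{b}+2\cdot\mathbf 1_{a}.\tag{5}$$

To check this, consider arrivals first. One of class $j\ge k$ never raises $\Gamma$, and lowers it unless it has type b. One of class $j<k$ raises $\Gamma$ by at most 1, and only if it has type b.

A departure raises $\Gamma$ by at most 2, because $D<2d_k$. If its class is below $k$, an increase needs slack at least $\delta_k$. Otherwise, an increase of $\Gamma+N$ needs a new gap of length at least $3d_k$, and hence slack at least $3d_k-D\ge d_k+1$. This proves (5).

Let $\psi=\log^+(g/\max(\Gamma,1))$. On $\mathcal E$ we have $e^\psi\lesssim\varepsilon^{-\delta_k}$. Let $a_t,b_t$ count the jumps of each type up to time $t$, and let $a_t^\psi,b^\psi_t$ be the sums of $\psi$ over them.

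We use the following martingale fact. On $\mathcal E$, a sum of $O_\varepsilon(1)$ terms over jumps equals its compensator up to $o(C)$ in probability, uniformly in $t\le T$, by Doob's inequality. In particular,
$$a_T+a_T^\psi=a^*:=\int_0^T(1+\psi)X\,dt .$$
Lemmas 1 and 4 give $\Gamma_0\lesssim g$ and $n_j(0)=\lambda_j$. Nothing is blocked on $\mathcal E$. So $n_j(t)=\lambda_j$ for $j\neq k$, and $n_k(t)=\lambda_k+v(1-e^{-t})$. Summing (5) gives
$$vT/2\le b_T+O(g+a^*),\qquad \sup_{t\le T}\Gamma_t\lesssim g+a^*+b_T.\tag{6}$$
Now sum (5) with weight $\psi$. A jump changes $\psi$ by $O_\varepsilon(1/C)$, and $\int_0^\infty\log^+(g/y)\,dy=g$. Hence $-\sum\psi\,\Delta\Gamma\le g$, and
$$I_t:=\int_0^t\psi\,ve^{-r}dr\le g+b_t^\psi+2a^*.\tag{7}$$

### Step 2: Time reversal

For an edge of class $j$, put $u_j=\log(\lambda_j'/(z_jA_j(s^-)))$. Let $W_t$ be the sum of these values over arrivals, minus their sum over departures, up to time $t$.

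On $\mathcal E$, each $u_j$ is $O_\varepsilon(1)$ and changes by $O_\varepsilon(1/C)$ per jump. Also $u_k\le\psi+c_1$ for a constant $c_1\ge1$. Only class $k$ has a net drift, so
$$W_t\le I_t+c_1vT.\tag{8}$$

If the modified chain starts from $\nu$, the ratio of the densities of a path and its time reversal is exactly $e^{W_t}$. This is the identity of [16]; it holds because the holding-time factors cancel.

Reversal turns type b arrivals into departures of connections that border a gap of length at least $d_k$. These occur at rate at most $2\Gamma$. Their exponential supermartingale therefore gives, for any state function $\beta\ge0$ and any $y\ge0$,
$$\mathbb E'_\nu\exp\Big(yX(s_t)+\sum_{\text{type b up to }t}\beta(s^+)-\int_0^t2\Gamma e^\beta dr-W_t\Big)\le\mathbb E_\nu e^{yX}.$$
Apply (1) on path space, with $H(\pi|\nu)=o(C)$, to the positive part of the exponent minus $\log\mathbb E_\nu e^{yX}$. This positive part has $\mathbb P'$-mean $o(C)$, uniformly in $t$. It is therefore negligible both at a fixed time and after integration over $t$.

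Choose $\beta=(1+\eta)\psi+4c_1+1$, where $\eta=d_{k-1}/\delta_k$. On $\mathcal E$ we have $\Gamma e^\psi=\max(\Gamma,g)$ and $Te^{\eta\psi}\lesssim\tau$. By (6), the integral above is $O(\tau(g+a^*+b_T))$. Substituting (7) and (8) cancels one copy of $b_t^\psi$ and leaves
$$yX(s_t)+\eta b_t^\psi+(4c_1+1)b_t\le\log\mathbb E_\nu e^{yX}+c_1vT+O(g+a^*+\tau b_T).\tag{9}$$
Take $y=0$, $t=T$ and $\tau$ small. Then $b_T\le vT/4+O(g+a^*)$. With (6) and (9), this gives
$$vT+b_T+\eta b^\psi_T\lesssim g+a^*,\qquad yX(s_t)\lesssim\log\mathbb E_\nu e^{yX}+g+a^*.\tag{10}$$

### Step 3: The contradiction

If $k=1$, take $y=\log(1/\varepsilon)/(4D+1)$. Lemma 1 gives $\log\mathbb E_\nu e^{yX}\lesssim g$. Also $1+\psi\lesssim y$. Integrating (10) gives $a^*\lesssim\tau(g+a^*)$.

If $k>1$, take $y=1$. Then $X(s_t)\lesssim v/\Lambda+a^*$, and $\int_0^T(1+\psi)\,dt\lesssim\varepsilon\log(1/\varepsilon)$. Since $\eta\ge1/D$, (7) and (10) also give
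$$v\int_0^T(1+\psi)\,dt\lesssim vT+I_T\lesssim g+a^*.$$
Therefore $a^*\lesssim(g+a^*)/\Lambda+a^*\varepsilon\log(1/\varepsilon)$.

In both cases, our order of choosing constants gives $a^*\lesssim g$. Then (10) says $\Lambda\tau g\lesssim g$. For large $\Lambda$ this fails by a positive multiple of $C$. Hence $\mathbb P'(\mathcal E)\to0$.

### Step 4: Return to the original load

Under $\mathbb P'$ there are $(\lambda_k+v)T+o(C)$ class $k$ requests, with probability tending to one. The log-likelihood ratio with respect to the original stationary process is then at most $v^2T/\lambda_k+o(C)=O(C\varepsilon^\kappa)$. So that process visits $\{A_K\le C\varepsilon^\kappa\}$ by time $T$ with probability at least $e^{-O(C\varepsilon^\kappa)}$. By stationarity, this probability is at most $(1+2CT)\,\pi(A_K\le C\varepsilon^\kappa)$.

Uniformize the original chain at rate $2C$. Each step is a class $K$ request with probability $\lambda_K/(2C)\gtrsim1$, and such a request lowers $A_K$ if $A_K>0$. Thus
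$$\pi(A_K=0)\ge\Big(\frac{\lambda_K}{2C}\Big)^{\lceil C\varepsilon^\kappa\rceil}\pi(A_K\le C\varepsilon^\kappa)\ge e^{-O(C\varepsilon^\kappa)}.$$
This proves the lower bound of Theorem 1. ∎

## Appendix C: Derivation of the Upper Bounds

We prove $\pi(A_K=0)\le e^{-cC\varepsilon^\kappa}$ in both scenarios.

### Step 1: Scales and the good set

Put
$$h=C\varepsilon^{\kappa-\delta},\quad\bar G_k=C\varepsilon^{d_k},\quad\bar R_k=\lambda_{k-1}\varepsilon^{\delta_k},\quad r_k=(\delta_k-d_{k-1})^+.$$
In both scenarios, $\lambda_1\gtrsim\varepsilon C$ and $\lambda_k\asymp C$ for $k\ge2$. We also have the following relations, where $k\ge2$:
$$\begin{gathered}\bar G_1\ge C\varepsilon^\delta\ge h,\qquad\lambda_1^2\gtrsim Ch,\qquad\bar R_k\gtrsim\max(C\varepsilon^\delta,h/\varepsilon),\\ \bar R_k^2\gtrsim Ch\,\varepsilon^{r_k},\qquad\bar R_k\bar G_k\gtrsim C^2\varepsilon^\kappa.\end{gathered}\tag{11}$$

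For a fixed mix, choose $i$ with $\delta_i=\delta$. Then $\kappa-\delta\ge d_i\ge\delta$. If $k\le i$, this gives $\kappa-\delta\ge d_k$. If $k>i$, then $\kappa\ge d_k+\delta_k\ge\delta+2\delta_k$. So for all $k\ge2$,
$$\kappa-\delta\ge\min(d_k,2\delta_k)=2\delta_k-r_k\ge\delta_k+1,$$
and (11) follows. On the link of Theorem 2, $d_1\ge2\delta_2+2$. Hence $\delta=d_1$, $\kappa=2d_1$, $h=C\varepsilon^{d_1}$, $r_2=0$ and $\bar R_2\asymp C\varepsilon^{\delta_2+1}$, and (11) follows again.

In this appendix write $x=\mathbf n-\boldsymbol\lambda$. Let $\mathcal G$ be the set of states satisfying three conditions:

1. $|x|\le\gamma C\varepsilon^\delta$.
2. Each of $A_1,G_1,S_k,R_k$ and $X_r$ ($r\le\delta$) lies in $[\alpha C/(4D),4\alpha C]$, with its own $\alpha$ from Lemma 1.
3. $G_k\ge\gamma_k\bar G_k$ for $k\ge2$.

Every $\alpha$ in condition 2 is $\gtrsim\varepsilon^\delta$. That condition also gives $G_1\ge\gamma_1\bar G_1$ for a constant $\gamma_1$. No request is blocked in $\mathcal G$.

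We choose small constants $\gamma_2,\dots,\gamma_K,\gamma,\theta_0$ in this order, and put $\theta=\theta_0h/C$. Constants implied in Steps 2 and 3 do not depend on $\gamma$ or $\theta_0$.

Let $\mathcal G_0\subset\mathcal G$ be the subset where $|x|\le\theta C$ and $G_k\ge2\gamma_k\bar G_k$ for $k\ge2$. By Lemma 1, $\nu(\mathcal G_0^c)$ is exponentially small.

### Step 2: A substitute for the rate per position

The arrival rate per position is $\zeta_k=\lambda_k/A_k$. We replace it by a quantity whose jumps are easier to control. Let $Y$ be the sum of $1/(1+\text{slack})$ over class 1 connections, so that $S_1\le Y\le n_1$. Define
$$\hat\zeta_1=\frac Y{G_1},\qquad\hat\zeta_k=\hat\zeta_{k-1}\frac{(\delta_k+1)S_k}{R_k},\qquad u_k=\log\frac{\hat\zeta_k}{z_k},\qquad v_k=\log\frac{\zeta_k}{\hat\zeta_k}.$$
On $\mathcal G$ and its neighbors, $|u_k|\lesssim1$, $|v_1|\lesssim1$ and $|v_k|\lesssim\log(1/\varepsilon)$.

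Let $\mathcal D(m)=\sum_e(\sqrt{J_+}-\sqrt{J_-})^2$. Since $J_+-J_-=(\sqrt{J_+}-\sqrt{J_-})^2+2\sqrt{J_-}(\sqrt{J_+}-\sqrt{J_-})$, we have
$$(J_+-J_-)y\le2a(\sqrt{J_+}-\sqrt{J_-})^2+J_-y^2/a\qquad\text{whenever }|y|\le a.\tag{12}$$

**Lemma 5.** *If $m$ is supported on $\mathcal G$, then $h\,\mathbb E_m\sum_kv_k^2\lesssim\mathcal D(m)+O_\varepsilon(1)$.*

*Proof.* For an edge weight $\chi\in[0,1]$, let $P(s)$ and $Q(s)$ be the $\chi$-weighted arrival and departure rates from $s$. Let $L_k$ count gaps of length exactly $d_k$. We use three kinds of weight, defined by the connection that the edge adds.

| Weight $\chi$ | $P$ | $Q$ |
|---|---|---|
| $\mathbf 1\{\text{class }1\}/(1+\text{slack})$ | $\zeta_1G_1$ | $Y$ |
| $\mathbf 1\{\text{class }k,\text{ slack }0\}$, $k\ge2$ | $\zeta_kL_k$ | $S_k$ |
| $\mathbf 1\{\text{class }k-1,\text{ slack }\delta_k\}$, $k\ge2$ | $(\delta_k+1)\zeta_{k-1}L_k$ | $R_k$ |

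In each case, $\phi=\min(P/Q-1,1)$ changes by $O_\varepsilon(1/C)$ along edges that touch $\mathcal G$. By (12) with $a=2$,
$$\begin{aligned}\mathbb E_mQ\phi^2&\le\mathbb E_m(P-Q)\phi=\sum_e(J_+-J_-)\chi\,\phi(s^+)+O_\varepsilon(1)\\&\le4\mathcal D+\tfrac12\mathbb E_mQ\phi^2+O_\varepsilon(1).\end{aligned}$$
So $\mathbb E_mQ\phi^2\le8\mathcal D+O_\varepsilon(1)$.

For the first weight, $v_1=\log(P/Q)$ is bounded. Hence $v_1^2\lesssim\phi^2$, and here $Q\gtrsim h$.

Let $\phi',\phi''$ belong to the other two weights, for which $Q\gtrsim h/\varepsilon$. If both are at most $1/2$ in absolute value, then $v_k-v_{k-1}=\log(1+\phi')-\log(1+\phi'')$. Otherwise use $|v_k-v_{k-1}|\lesssim\log(1/\varepsilon)$. In either case, $(v_k-v_{k-1})^2\lesssim(\phi'^2+\phi''^2)/\varepsilon$. Summing over $k$ proves the lemma. ∎

For an edge that touches $\mathcal G$, define
$$F(e)=-\sum_kx_k(s^+)\big(\nabla u_k-1/G_1(s^+)\big).$$
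An edge changes each of $Y,G_1,S_i,R_i$ by $O(1)$. Therefore
$$\Big|\nabla u_k-\frac1{G_1(s^+)}\Big|\lesssim\frac1{\lambda_1}+\frac{\mathbf 1\{\nabla G_1\ne-1\}}{\bar G_1}+\sum_{i\ge2}\frac{\mathbf 1\{\nabla R_i\ne0\}}{\bar R_i}.$$

From a given state, at most $2G_1$ departures have $\nabla G_1\ne-1$. At most $3R_i$ departures remove a connection counted by $R_i$ or one of its two neighbors.

Any other departure that changes $R_i$ gives a neighbor slack exactly $\delta_i$. Its demand $d_j$ is then at most $\delta_i<d_i$, so $j\le i-1$. The departing connection thus has $\delta_i-d_j\ge r_i$ zeros within $2D$ letters, and is counted by $X_{r_i}$. These counts and (11) give
$$|F|\lesssim\gamma,\qquad\sum_{e:\,s^+=s}F(e)^2\lesssim|x(s)|^2/h\quad(s\in\mathcal G).\tag{13}$$
We take $\gamma$ small enough that $|F|\le1/8$.

### Step 3: A density bound that holds at all times

Give the chain the initial measure $\nu\mathbf 1_{\mathcal G_0}$, and kill it when it leaves $\mathcal G$. Let $\rho_t$ be the surviving measure at time $t$.

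**Lemma 6.** *For all $t\ge0$ and nonempty $E\subset\mathcal G$,*
$$(1+\theta)\log\rho_t(E)\le O(\theta^2C)+\theta\log\nu(E)-\min_E|x|^2/(128C).$$

*Proof.* Define
$$U=\sum_ku_kx_k,\quad\Psi=\frac{|x|^2}{64C},\quad\tilde\nu=\nu e^{U-\Psi/\theta},\quad f=\frac{\rho_t}{\tilde\nu},\quad Z(t)=\sum_s\rho_tf^\theta,$$
with $f=0$ outside $\mathcal G$. Let $J_\pm$ be the flows of the probability measure $m=\rho_tf^\theta/Z$.

For an edge of class $j$ that touches $\mathcal G$, put $\xi=\theta\log(\tilde\nu(s^-)\zeta_j(s^-)/\tilde\nu(s^+))$. Since $\nabla U=u_j(s^-)+\sum_kx_k(s^+)\nabla u_k$,
$$\xi=\xi_j+\theta F+O_\varepsilon(1/C),\qquad\xi_j=\frac{x_j}{32C}+\theta y_j,\qquad y_j=v_j-\frac{\sum_kx_k}{G_1}.\tag{14}$$
Here $\xi_j$ may be evaluated at either end of the edge. For small $\theta_0$ we have $|\xi|\le1$.

By the forward equation, the arrival along this edge contributes
$$(1+\theta)\big[(J_+e^\xi)^{1/(1+\theta)}J_-^{\theta/(1+\theta)}-J_+\big]$$
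to $Z'/Z$. The departure contributes the same expression with $J_\pm$ exchanged and $\xi$ negated. This remains valid when one end is outside $\mathcal G$.

The weighted arithmetic–geometric mean inequality gives
$$(1+\theta)a^{1/(1+\theta)}b^{\theta/(1+\theta)}\le(1-\theta)a+2\theta\sqrt{ab}=a+\theta b-\theta(\sqrt a-\sqrt b)^2 .$$
Also $e^\xi-1\le\xi+\xi^2$, and $(\sqrt{J_+e^\xi}-\sqrt{J_-})^2\ge\frac12(\sqrt{J_+}-\sqrt{J_-})^2-J_+\xi^2$. Hence
$$Z'/Z\le\sum_e\big[(J_+-J_-)\xi+2(J_++J_-)\xi^2\big]-\theta\mathcal D.$$
In $\mathcal G$, class $j$ has arrival rate $\lambda_j$ and departure rate $n_j$. Substituting (14) gives
$$\begin{aligned}Z'/Z\le{}&\mathbb E_m\sum_j(-x_j\xi_j+8C\xi_j^2)\\&+\sum_e\big[\theta(J_+-J_-)F+4\theta^2(J_++J_-)F^2\big]-\theta\mathcal D+O_\varepsilon(1).\end{aligned}$$

In the first sum, $-x_j\xi_j+8C\xi_j^2\le-x_j^2/(64C)+16C\theta^2y_j^2$. Lemma 5 and $G_1\gtrsim h$ give
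$$C\theta^2\,\mathbb E_m|y|^2\lesssim\theta_0\theta\mathcal D+\theta_0^2\,\mathbb E_m|x|^2/C+O_\varepsilon(1).$$
For the second sum, use (12) with $a=1/8$, the bound $J_+\le2J_-+2(\sqrt{J_+}-\sqrt{J_-})^2$, and (13). That sum is at most $(\theta/4+\theta^2)\mathcal D+O(\theta_0)\,\mathbb E_m|x|^2/C$. So for small $\theta_0$,
$$Z'/Z\le-\theta\mathcal D/2-\mathbb E_m|x|^2/(128C)+O_\varepsilon(1).$$

At any time with $Z'\ge0$, it follows that $\mathcal D=O_\varepsilon(1)$ and $\mathbb E_m|x|^2=O_\varepsilon(C)$. Then $\sum_e|J_+-J_-|\le2\sqrt{C\mathcal D}=o(C)$. Lemma 3 gives $H(m|\nu)=o(C)$, uniformly over such times.

Apply Jensen's inequality to $Z\,\mathbb E_mf^{-\theta}=\sum_s\rho_t\le1$, and use $m/\tilde\nu=f^{1+\theta}/Z$. At such times this gives
$$\log Z\le\theta\,\mathbb E_m\log(m/\tilde\nu)=\theta H(m|\nu)+\mathbb E_m(\Psi-\theta U)=o(C).$$
Initially, $\log Z(0)\le\max_{\mathcal G_0}(\Psi-\theta U)\lesssim\theta^2C$. Hence $\log Z(t)\le O(\theta^2C)$ for all $t$.

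Finally, Hölder's inequality gives $\rho_t(E)^{1+\theta}\le Z\,\tilde\nu(E)^\theta$, and $\theta U-\Psi\le O(\theta^2C)-|x|^2/(128C)$. ∎

### Step 4: Exits from the good set

Consider the states of $\mathcal G$ from which one jump can violate condition 1 or 2. Those of the first kind have $|x|\ge\gamma C\varepsilon^\delta-1$. Those of the second kind have total $\nu$-mass at most $e^{-cC\varepsilon^\delta}$, by Lemma 1.

Since $\kappa\ge2\delta$, we have $\theta^2C\le\theta_0^2C\varepsilon^\kappa$ and $C\varepsilon^{2\delta}\ge C\varepsilon^\kappa$. Also $\theta C\varepsilon^\delta=\theta_0C\varepsilon^\kappa$. For small $\theta_0$, Lemma 6 therefore bounds the $\rho_t$-mass of both kinds by $e^{-cC\varepsilon^\kappa}$. The mass lost through these exits per unit time is at most $2C$ times this bound.

For condition 3, consider a state of $\mathcal G$ with $G_k\le2\gamma_k\bar G_k$. A jump changes $G_k$ by at most 1.

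- $G_k$ rises when a connection counted by $R_k$ departs. It also rises when a connection of class at least $k$ departs, with at most $2G_k$ exceptions.
- At most $G_k$ departures lower $G_k$.
- Arrivals of class $j\ge k$ lower $G_k$ at rate at most $\lambda_j$.
- An arrival of class $j<k$ can lower $G_k$ only in a gap with at most $2D$ feasible positions.

The drift of $G_k$ is thus at least
$$R_k+\sum_{j\ge k}x_j-3G_k-2DG_k\sum_{j<k}\zeta_j .$$
For $j<k$ we have $\zeta_j\lesssim\lambda_{k-1}/(\gamma_{k-1}\bar G_{k-1})$. The last three terms are therefore $O(\gamma+\gamma_k+\gamma_k/\gamma_{k-1})\bar R_k$, with a constant independent of our choices. We choose $\gamma_k$ and $\gamma$ so that the drift is $\gtrsim\bar R_k$.

The total jump rate is at most $2C$, so $\exp(-c\bar R_kG_k/C)$ is a supermartingale in this region. By optional stopping and (11), each excursion below $2\gamma_k\bar G_k$ violates condition 3 for class $k$, before any other exit, with probability at most $e^{-c\bar R_k\bar G_k/C}\le e^{-cC\varepsilon^\kappa}$. Excursions start at rate at most $2C$.

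The total mass killed by time $T^*$ is therefore $O(CT^*)e^{-cC\varepsilon^\kappa}$. It is exponentially small for $T^*=e^{cC\varepsilon^\kappa/2}$.

### Step 5: Stationary blocking

Call a state *safe* if, starting there, the chain reaches $\{A_K=0\}$ by time $T^*$ with probability at most $1/2$. Step 4 and Markov's inequality show that the unsafe states have exponentially small $\nu$-mass.

By Lemma 4 and (1), from any state the chain reaches a safe state within time $C$ with probability at least $1/2$. The mean time to do so is at most $2C$. From a safe state, the mean time to reach $\{A_K=0\}$ is at least $T^*/2$. Alternating these two stages gives
$$\pi(A_K=0)\le4C/T^*\le e^{-cC\varepsilon^\kappa},$$
with a smaller $c$. This completes the proof of Theorem 1.

On the two-class link of Theorem 2, $\kappa=2d'$, so $BP^+\le\exp(-c\,\varepsilon^{2d'}C)$. Theorem 1, applied to the original link, gives $BP\ge\exp(-c'(2\varepsilon)^{2d}C)$. Since $d'<d$, Theorem 2 follows for small $\varepsilon$. ∎

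## Appendix D: Blocking Under Equiprobable Patterns

Let $x$ again denote the occupancy. In the exact chain and in both reduced chains, arrivals raise $x$ at mean rate at most $(1-\varepsilon)C$, and departures lower it at mean rate $x$. With $t=\varepsilon/(16D)$, the generator applied to $e^{tx}$ is therefore at most
$$e^{tx}\,t\big[(1-\varepsilon)C-x+\varepsilon C/8\big].$$
The bracket is at most $-\varepsilon C/8$ for $x\ge(1-3\varepsilon/4)C$, and it never exceeds $C$. Stationarity gives
$$\Pr\big[x>(1-\varepsilon/2)C\big]\le(8/\varepsilon)\,e^{-t\varepsilon C/4}.$$

Now fix $\mathbf n$ with at least $\varepsilon C/2$ free slices, and draw a uniform pattern. Its word has between $C/D$ and $C$ letters. The zeros are distributed as independent trials with success probability at least $\varepsilon/2$, conditioned on their most likely total. That total has probability at least $1/(C+1)$. Considering disjoint blocks of $D$ letters,
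$$\Pr[A_K=0\mid\mathbf n]\le(C+1)\big(1-(\varepsilon/2)^D\big)^{\lfloor C/D^2\rfloor}.$$

The EES and ideal macrostate estimates are mixtures of such uniform laws. At each occupancy, SOC accepts at least as often as EES. Since $D\ge2$, all three estimates are at most $e^{-c\varepsilon^DC}$. The lower bound of Theorem 1 gives the second claim of Theorem 3. ∎

## References

[1] M. Jinno *et al.*, "Spectrum-efficient and scalable elastic optical path network: architecture, benefits, and enabling technologies," *IEEE Commun. Mag.*, vol. 47, 2009.

[2] S. K. Singh and A. Jukan, "Computing exact and approximate blocking probabilities in elastic optical networks," arXiv:1706.07747, 2017.

[3] Y. Yu *et al.*, "The first single-link exact model for performance analysis of flexible grid WDM networks," in *Proc. OFC/NFOEC*, 2013.

[4] H. Beyranvand, M. Maier, and J. A. Salehi, "An analytical framework for the performance evaluation of node- and network-wise operation scenarios in elastic optical networks," *IEEE Trans. Commun.*, vol. 62, 2014.

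[5] J. S. Kaufman, "Blocking in a shared resource environment," *IEEE Trans. Commun.*, vol. 29, 1981.

[6] A. Erreygers, C. Rottondi, G. Verticale, and J. De Bock, "Imprecise Markov models for scalable and robust performance evaluation of flexi-grid spectrum allocation policies," arXiv:1801.05700, 2018.

[7] E. G. Coffman, T. T. Kadota, and L. A. Shepp, "A stochastic model of fragmentation in dynamic storage allocation," *SIAM J. Comput.*, vol. 14, 1985.

[8] E. G. Coffman and F. T. Leighton, "A provably efficient algorithm for dynamic storage allocation," *J. Comput. Syst. Sci.*, vol. 38, 1989.

[9] P. A. Ernst, A. L. Stolyar, and J. Wang, "Asymptotic optimality of dynamic first-fit packing on the half-axis," arXiv:2404.03797, 2024.

[10] A. L. Stolyar and Y. Zhong, "Asymptotic optimality of a greedy randomized algorithm in a large-scale service system with general packing constraints," arXiv:1306.4991, 2013.

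[11] A. L. Stolyar, "Large-scale heterogeneous service systems with general packing constraints," arXiv:1508.07512, 2015.

[12] K. W. Ross and D. D. Yao, "Monotonicity properties for the stochastic knapsack," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[13] P. L. Krapivsky and E. Ben-Naim, "Collective properties of adsorption-desorption processes," *J. Chem. Phys.*, vol. 100, 1994.

[14] R. Holley, "Free energy in a Markovian model of a lattice spin system," *Commun. Math. Phys.*, vol. 23, 1971.

[15] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, "Nonlinear diffusion limit for a system with nearest neighbor interactions," *Commun. Math. Phys.*, vol. 118, 1988.

[16] G. E. Crooks, "Path-ensemble averages in systems driven far from equilibrium," *Phys. Rev. E*, vol. 61, 2000.

[17] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.
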